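\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}[1]{\mathbb I\{#1\}}
\newcommand{\vF}{\boldsymbol F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\hmu}{\hat\mu}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Symmetric Rule Is Asymptotically Optimal for Making Random $k$-SAT Unsatisfiable Online}
\author{Claude}
\date{Autonomous unpublished manuscript}

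\begin{abstract}
In an Achlioptas process for random $k$-SAT, an online rule keeps one of $\ell$ random clauses at each step. For every fixed $\ell\ge2$ and $k\to\infty$, we determine how early such a rule can make the formula unsatisfiable. The optimal clause density is
\[
2^k\Bigl(\log2-(c_\ell+o_k(1))\,k^{-\ell/(\ell-1)}\Bigr),
\]
where $c_\ell$ is explicit and $c_2=\frac{\pi^2}{24\log2}-\frac{\log2}{4}$. It is attained by a non-adaptive rule that ignores signs: keep the clause whose smallest variable index is largest. The matching bound holds for all online rules, including adaptive and computationally unbounded ones. In particular, no constant number of online choices lowers the threshold by a constant factor for all $k$, which answers a question of Dani, D\'iaz, Hayes and Moore. The proof combines a second moment method that tolerates adaptive clause selection with an explicit strategy for a control problem.

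\hfill MSC: 05C80, 60C05, 68W27
\end{abstract}

\maketitle

\section{Introduction and results}

\subsection{Background and motivation}
A uniformly random $k$-CNF formula with $n$ variables and $\alpha n$ clauses passes from satisfiable to unsatisfiable at a critical density $\alpha_{\rm sat}(k)$. For large $k$ this density is known exactly \cite{DSS}, and it satisfies \cite{AP,CP}
\begin{equation}\label{eq:baseline}
\alpha_{\rm sat}(k)=2^k\log2-O(k).
\end{equation}
Achlioptas proposed testing the rigidity of such transitions by allowing a small amount of choice. In his graph process a player is shown two random edges at a time and keeps one of them. The player can postpone the giant component \cite{BF}, and can also bring it forward \cite{BK,SW}.

The satisfiability threshold can likewise be moved in both directions \cite{Chat,DDHM,Perkins,SV}. Each of these works analyzes particular rules. To find the \emph{best} rule one also needs a bound that holds for all rules. This is harder, since a rule may inspect the entire set of solutions before each decision. We prove such a bound for the problem of lowering the threshold, and we match it with a simple rule.

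\subsection{Achlioptas processes for random $k$-SAT}
A $k$-clause is an ordered tuple of $k$ literals on distinct variables from $[n]=\{1,\dots,n\}$. The process starts from the empty formula $\vF_0$.
\begin{itemize}
\item At step $t$, we draw $\ell$ \emph{candidate} clauses, uniformly and independently of each other and of the past.
\item An \emph{online rule} selects one candidate $C_t$, and $\vF_t=\vF_{t-1}\wedge C_t$.
\end{itemize}
The selection may depend in any way on $n$, on the present and past candidates, and on a random seed. The abbreviation w.h.p.\ refers to the limit $n\to\infty$ with $k$ and $\ell$ fixed. Logarithms are natural.

\subsection{Main results}
Put
\begin{equation}\label{eq:kappa}
\kappa=k^{-\ell/(\ell-1)},\qquad V(\rho)=-\log\bigl(1-\tfrac12e^{-\rho}\bigr),
\end{equation}
and
\begin{equation}\label{eq:c}
c_\ell=\int_0^\infty V\bigl(\ell a^{\ell-1}\log2\bigr)\,da
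=\frac{\Gamma\bigl(\frac{\ell}{\ell-1}\bigr)}{(\ell\log2)^{1/(\ell-1)}}\sum_{j\ge1}\frac{2^{-j}}{j^{\ell/(\ell-1)}} .
\end{equation}
The second expression follows by expanding the logarithm. In particular $c_2=\frac{\pi^2}{24\log2}-\frac{\log2}4\approx0.420$.

\begin{definition}[The MAX-MIN rule]
For each candidate, find the smallest index of a variable occurring in it. Select the candidate for which this index is largest, taking the first one in case of a tie.
\end{definition}

\begin{theorem}\label{thm:upper}
For every $\ell\ge2$ and $\eps>0$ there is $k_0$ such that the following holds for all $k\ge k_0$. Under the MAX-MIN rule with $\ell$ choices, $\vF_m$ is unsatisfiable w.h.p.\ if
\[
m\ge2^k\bigl(\log2-(c_\ell-\eps)\kappa\bigr)n .
\]
\end{theorem}

Our main result is that no online rule does better.

\begin{theorem}\label{thm:lower}
For every $\ell\ge2$ and $\eps>0$ there is $k_0$ such that the following holds for all $k\ge k_0$. Under every online rule with $\ell$ choices, $\vF_m$ is satisfiable w.h.p.\ if
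\[
m\le2^k\bigl(\log2-(c_\ell+\eps)\kappa\bigr)n .
\]
\end{theorem}

Together with \eqref{eq:baseline}, the two theorems give the following.

\begin{corollary}\label{cor}
Fix $\ell\ge2$ and let $k\to\infty$. The largest factor by which an online rule with $\ell$ choices can lower the satisfiability threshold is $1+(c_\ell/\log2+o_k(1))\kappa$. For two choices it is $1+(0.6059\ldots+o_k(1))/k^2$.
\end{corollary}

\begin{remark}\normalfont
The constant has a simple interpretation. Up to lower order terms, a rule gains only by making the solutions come in large clusters, so that there are fewer clusters to destroy. It does this by keeping some variables out of the formula. A set of $a\kappa n$ variables meets all $\ell$ candidates with probability about $a^\ell\kappa$, so this works only on the scale $\kappa n$. Under MAX-MIN, the variable of index $a\kappa n$ is forced in each direction by about $\rho=\ell a^{\ell-1}\log2$ clauses on average. It lowers the logarithm of the expected number of clusters by $V(\rho)$.
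\end{remark}

\subsection{Comparison with prior works}
Sinclair and Vilenchik \cite{SV} introduced the model and delayed the $2$-SAT threshold. Perkins \cite{Perkins} delayed the threshold for every $k$ and asked about rules that favor no assignment. Chatterjee \cite{Chat} gave delaying rules that are invariant under a global change of signs. His closing questions, on unsatisfiability certificates and on acceleration, were the starting point of this paper.

The closest work is that of Dani, D\'iaz, Hayes and Moore \cite[Section 4]{DDHM}. They lower the threshold by preferring clauses inside a fixed set of variables, and MAX-MIN is a graded version of their rule. For large $k$ their analysis yields the density $2^k(\log2-(d_\ell+o_k(1))\kappa)$, where $d_\ell=(\ell-1)\ell^{-\ell/(\ell-1)}\log2$. Their third open question asks whether a constant number of choices can lower the threshold by a constant factor for all $k$. Corollary~\ref{cor} shows that it cannot, that the order of their gain is optimal, and that the best constant is $c_\ell$; see Table~\ref{tab}.

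\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
$\ell$ & $\kappa$ & $d_\ell$, from \cite{DDHM} & optimal constant $c_\ell$\\ \hline
2 & $k^{-2}$ & 0.173 & 0.420\\ \hline
3 & $k^{-3/2}$ & 0.267 & 0.384\\ \hline
4 & $k^{-4/3}$ & 0.327 & 0.409\\ \hline
\end{tabular}
\medskip
\caption{The decrease of the threshold in units of $2^k\kappa$, as $k\to\infty$.}\label{tab}
\end{table}

We know of no published bound for all rules beyond the immediate one, $\alpha_{\rm sat}(k)/\ell$, which comes from keeping every candidate. Couplings for adaptive adversaries, such as that of \cite{HRS}, also embed the selected items in a larger independent sample, and so lose at least a constant factor.

MAX-MIN has two of the properties emphasized in \cite{Chat}.
\begin{itemize}
\item \emph{Assignment symmetry.} It never reads a sign, so it is invariant under negating any set of variables.
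\item \emph{Non-adaptivity.} It uses only the present candidates.
\end{itemize}
By Theorem~\ref{thm:lower}, giving up these properties does not improve the constant $c_\ell$.

Several ingredients of the proofs have precedents. Weighting solutions to remove their bias is due to Achlioptas and Peres \cite{AP}, and a Fourier treatment of such weights appears in \cite{WE}. Discounting free variables in a first moment goes back to \cite{KMPS,KKKS}. Counting clusters in place of solutions in a second moment is the approach of Coja-Oghlan and Panagiotou \cite{CP}. These arguments concern formulas whose law is specified in advance. Here the weights are built online, and a positive semidefinite kernel lets us control the effect of an unknown rule.

\subsection{Organization}
Section~\ref{sec:frame} sets up the certificate and states the intermediate results. Section~\ref{sec:prop} proves Proposition~\ref{prop}, and Section~\ref{sec:lem} proves Lemmas~\ref{lem:freq}--\ref{lem:entropy}. The theorems are proved in Section~\ref{sec:main}. Section~\ref{sec:open} lists open problems.

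\section{Semi-random model -- Certificate framework}\label{sec:frame}

Fix $\ell$ and $\eps$. We take $k$ large in terms of $\ell$ and $\eps$, and then let $n\to\infty$. The symbols $O_\ell$ and $o_k$ refer to $k\to\infty$. From now on, $O$ and $o$ refer to $n\to\infty$; they may depend on $k$, but are uniform in the time $t\le2^kn$ and in the rule. We use the parameters
\[
\theta=e^{-k/10},\qquad \eta=(\log k)^{-2},\qquad u=\kappa\log^8k,\qquad h=2^{1-k},\qquad r=\lceil k/4\rceil .
\]
Note that $(k\kappa)^\ell=\kappa\ge k^{-2}$ and $ku\le k^{-1/\ell}$. We write $H$ for the binary entropy function, and
\[
\varphi(w)=w\log w-w+1\le(w-1)^2\qquad(w\ge0).
\]

Let $\cF_t$ be generated by the seed and the candidates of steps $1,\dots,t$. Let $\pi_t$ be the conditional law of $C=C_{t+1}$ given $\cF_t$, and let $\PP_0$ be the law of $k$ independent uniform literals. Since $C$ is one of the candidates, for large $n$ we have
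\begin{equation}\label{eq:dens}
f_t:=\frac{d\pi_t}{d\PP_0}\le2\ell .
\end{equation}

Let $\Sigma=\{\pm1\}^n$ be the set of assignments. For a tuple of literals $C=(y_1,\dots,y_k)$ and $\sigma\in\Sigma$, define $x=x(\sigma)\in\{\pm1\}^k$ by letting $x_j=1$ if and only if $y_j$ is false under $\sigma$. Thus $\sigma$ violates $C$ exactly when $x=\one=(1,\dots,1)$. Write $x_S=\prod_{j\in S}x_j$, and write $x_{-j}$ for $x$ without its $j$th entry. For $\sigma,\tau\in\Sigma$, let $D(\sigma,\tau)$ be the set of variables on which they differ, and let $q=\sigma\cdot\tau/n$ be their overlap. Then
\begin{equation}\label{eq:orth}
\E_{\PP_0}\bigl[x_S(\sigma)x_{S'}(\tau)\bigr]=\ind{S=S'}\,q^{|S|}.
\end{equation}
For a measure $\mu$ on $\Sigma$ we write $\mu(\psi)=\sum_\sigma\mu(\sigma)\psi(\sigma)$.

\subsection{Weighted solutions}
For $d\in\{k-1,k\}$, let $N_d$ be the number of subsets of $[d]$ of size at least $r$, and set
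\[
\chi_d(x)=\frac1{N_d}\sum_{S\subseteq[d],\,|S|\ge r}x_S\qquad(x\in\{\pm1\}^d).
\]
Hoeffding's inequality gives $2^d/N_d\le1+\theta$. The sum of $x_S$ over all $S$ vanishes unless $x=\one$. Hence, with expectations over uniform $x$,
\begin{equation}\label{eq:chi}
\chi_d(\one)=1,\qquad|\chi_d(x)|\le\theta\ \ (x\ne\one),\qquad\E\chi_d=0,\qquad\E\chi_d^2=\frac1{N_d}\le(1+\theta)2^{-d}.
\end{equation}
If $x$ has exactly one entry $-1$, then $\chi_k(x)=\chi^\circ:=-\binom{k-1}{r-1}/N_k\in[-\theta,0]$.

Given a set $U$ of variables, call a clause \emph{clean} if exactly one of its variables lies in $U$. The literal on that variable is the \emph{key} of the clause.

\begin{definition}[Weighting scheme]
At each time $t$, a weighting scheme specifies the following $\cF_t$-measurable data: a set $U$ of at most $un$ variables and, for each literal $y$ on $U$, a number $\gamma_y\in[-\theta,1]$ and a function $z_y:\Sigma\to\{0,1\}$ that vanishes wherever $y$ is false. We put $z_y=0$ for all other literals. The weight of a clause $C$ is $w_C=1+g_C$, where
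\[
g_C=-\chi_k(x)+b_C,\qquad
b_C=\begin{cases}\gamma_{y_j}z_{y_j}\,\chi_{k-1}(x_{-j})&\text{if $C$ is clean with key $y_j$,}\\0&\text{otherwise.}\end{cases}
\]
The step is \emph{plain} if $b_C=0$ for all $C$.
\end{definition}

By \eqref{eq:chi} we have $0\le w_C\le3$, and $w_C(\sigma)=0$ whenever $\sigma$ violates $C$.

\begin{definition}[Typical assignments and the measures $\mu_t$]
Let
\[
\delta_j(\sigma)=\E_{\PP_0}\Bigl|\E_{\PP_0}\bigl[f_t(C)x_j(\sigma)\bigm|(y_i)_{i\ne j}\bigr]\Bigr|.
\]
Call $\sigma$ \emph{typical} at time $t$ if $|\E_{\pi_t}g_C(\sigma)|\le n^{-2}$ and $\delta_j(\sigma)\le n^{-1/8}$ for all $j$.

Let $\mu_0$ be the uniform probability measure on $\Sigma$. Given $\mu_t$, let $\hmu_t$ be its restriction to the typical assignments, and put
\[
\mu^-_{t+1}(\sigma)=\hmu_t(\sigma)\,w_{C_{t+1}}(\sigma).
\]
Normally $\mu_{t+1}=\mu_{t+1}^-$. We may instead make a \emph{cut}, in which case $\mu_{t+1}$ is the restriction of $\mu^-_{t+1}$ to an $\cF_{t+1}$-measurable set.
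\end{definition}

The measures are never renormalized. Their supports decrease with $t$, and $\mu_t^-$ is supported on solutions of $\vF_t$. So $\mu_t(\Sigma)>0$ certifies that $\vF_t$ is satisfiable.

Call a pair $(\sigma,\tau)$ \emph{near} if $|D(\sigma,\tau)|\le n/\sqrt k$, and let $\cN_t$ be the $\mu_t\otimes\mu_t$-mass of the near pairs. The next result says that the measures lose almost no mass, apart from cuts, as long as $\cN_t$ is exponentially small.

\begin{proposition}\label{prop}
Fix an online rule, a weighting scheme and any cuts. Let $t<2^kn$ and $C=C_{t+1}$.
\begin{enumerate}
\item[(a)] We have $\E\cN_{t+1}\le(1+(1+\eta)2^{-k})\,\E\cN_t$. For a plain step, $\eta$ can be replaced by $3\theta$.
\item[(b)] Suppose that $\E\cN_s\le e^{-\theta n}$ for all $s\le t$. Then for every fixed $p\ge0$, every $\cF_t$-measurable $\psi:\Sigma\to[-1,1]$, and every nonempty $S\subseteq[k]$,
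\begin{align}
\E\,(\mu_t\otimes\mu_t)(|q|^p)&=O(n^{-p/2}),\label{eq:mom}\\
\E\bigl|\hmu_t(\psi)-\mu_t(\psi)\bigr|+\E\bigl|\hmu_t(w_C\psi)-\mu_t(\psi)\bigr|&=O(n^{-4}),\label{eq:stable}\\
\E\bigl|\hmu_t(x_S)\bigr|+\sum_{j\notin S}\E\bigl|\hmu_t(z_{y_j}x_S)\bigr|&=O(n^{-1/4}).\label{eq:equi}
\end{align}
\end{enumerate}
\end{proposition}

\subsection{The three phases}
Set
\[
t_1=\Bigl\lfloor\frac{2^kn}{\log k}\Bigr\rfloor,\qquad T=\log2-\frac2{\log k},\qquad\Delta=\Bigl\lfloor\frac{T2^kn}k\Bigr\rfloor,\qquad t_2=t_1+k\Delta .
\]
Phase I consists of steps $1,\dots,t_1$. Phase II consists of steps $t_1+1,\dots,t_2$, divided into $k$ \emph{epochs} of length $\Delta$. Phase III consists of the remaining steps. All steps of Phases I and III are plain, and we cut only at times $t_1$ and $t_2$.

We have $\cN_0\le2^{-n}e^{nH(k^{-1/2})}$ and $2^{-k}t_2\le(\log2-1/\log k)n$. So Proposition~\ref{prop}(a) gives
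\begin{equation}\label{eq:early}
\E\cN_t\le\exp\Bigl(n\Bigl(H(k^{-1/2})+\eta-\frac1{\log k}\Bigr)\Bigr)\le e^{-\theta n}\qquad(t\le t_2).
\end{equation}
Thus part (b) of the proposition is available throughout Phases I and II. The purpose of these phases is to obtain a sharper bound on $\cN_{t_2}$.

Let $\deg(v)$ be the number of clauses of Phase I that contain the variable $v$, and let $e(D)$ be the number that meet $D\subseteq[n]$. In the scheme for Phase II, $U$ is the set of the $\lfloor un\rfloor$ variables of smallest degree, with ties broken by index.

\begin{lemma}\label{lem:freq}
The following event $\cE$ holds w.h.p. For all $D\subseteq[n]$, with $d=|D|/n$, and all sets $A$ of literals on $U$:
\begin{enumerate}
\item[(E1)] $e(D)\ge t_1(\min\{1,kd\}/2)^\ell-\theta2^kn$;
\item[(E2)] at most $(\ell(kd)^{4\ell}+\theta)2^kn$ clauses of Phase I have $4\ell$ or more variables in $D$;
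\item[(E3)] each epoch contains at least $(1-\eta)\Delta\bigl(\frac{k|A|}{2n}\bigr)^\ell-\theta2^kn$ clean clauses with key in $A$.
\end{enumerate}
\end{lemma}

Let $\sigma^D$ be $\sigma$ with the variables of $D$ flipped. Call $\sigma$ \emph{exposed} if there is a set $D$ with
\[
\mu^-_{t_1}(\sigma^D)>0\qquad\text{and}\qquad e(D)>2^{k+1}n\bigl(H(|D|/n)+\theta\bigr).
\]
The cut at time $t_1$ deletes the exposed assignments. Afterwards, near pairs differ almost only on $U$.

\begin{lemma}\label{lem:sep}
The expected mass deleted by this cut is at most $e^{-\theta n/2}$. On $\cE$, every near pair $\sigma,\tau$ in the support of $\mu_{t_1}$ satisfies $|D(\sigma,\tau)\setminus U|\le\eta\kappa n$.
\end{lemma}

In Phase II we give extra weight to assignments under which variables of $U$ become forced. This costs entropy, but it makes the clusters smaller. The right amount of extra weight depends on how often a literal will occur later, which the rule has not yet decided. The following control problem captures this difficulty.

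\begin{definition}[Control problem]
A number $P$ starts at $1$. In each of $k$ epochs an arbitrary finite number of requests arrive. Each request must be answered at once with some $\beta\in[1,2]$. This costs $hP\varphi(\beta)$ and replaces $P$ by $P(1-h\beta)$. After the last epoch there is a final cost $P\log2$.
\end{definition}

\begin{lemma}\label{lem:control}
There is a strategy, in which $\beta$ depends only on the current epoch and the current $P$, with the following property. If $n_i$ requests arrive in epoch $i$, then the total cost is at most
\[
\frac1k\sum_{i=1}^kV(khn_i)+\frac{12\log k}k .
\]
\end{lemma}

We run one copy of this strategy for each literal $y$ on $U$. Its requests are the clean clauses of Phase II with key $y$. Let $P_{y,t}$ be its state at time $t$, and let $\beta_{y,t}$ be the answer it would give at step $t+1$. Say that $y$ is \emph{forced} under $\sigma$ at time $t$ if some clean clause $C_s$ with $t_1<s\le t$ has key $y$ and has all its other literals false. The weighting scheme in Phase II is
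\[
z_{y,t}(\sigma)=\ind{y\text{ is true and not forced under }\sigma\text{ at time }t},\qquad\gamma_{y,t}=\beta_{y,t}-1+\chi^\circ .
\]
With this choice, if $C$ is clean with key $y=y_j$, then
\begin{equation}\label{eq:boost}
w_C(\sigma)=\beta_{y,t}\qquad\text{whenever }z_{y,t}(\sigma)=1\text{ and }x_{-j}(\sigma)=\one .
\end{equation}

\begin{lemma}\label{lem:entropy}
On the support of $\mu^-_{t_2}$, let $\Xi(\sigma)=\log\mu^-_{t_2}(\sigma)+(\log2)\sum_yz_{y,t_2}(\sigma)$. Then $\E|\mu^-_{t_2}(\Sigma)-1|=o(1)$, and w.h.p.
\[
\mu^-_{t_2}(\Xi)\le-n\log2+2^{-k}t_2+(c_\ell+\eps/4)\kappa n .
\]
\end{lemma}

\section{Proof of Proposition~\ref{prop}}\label{sec:prop}

We need two estimates for a single step. The first says that, for typical assignments, the signs of the next clause behave as if they were uniform.

\begin{lemma}\label{lem:signs}
Let $F:\{\pm1\}^k\times\{\pm1\}^k\to\mathbb R$ be fixed, and let $\bar F(\xi)=2^{-k}\sum_xF(x,x\xi)$, where products of vectors are taken entrywise. Uniformly over $\sigma,\tau$ that are typical at time $t$,
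\[
\E_{\pi_t}F\bigl(x(\sigma),x(\tau)\bigr)=\E_{\pi_t}\bar F\bigl(x(\sigma)x(\tau)\bigr)+O(n^{-1/8}).
\]
\end{lemma}

\begin{proof}
By linearity we may take $F(x,x')=x_Sx'_{S'}$. If $S=S'$, the two expectations are equal. Otherwise $\bar F=0$, and by symmetry we may assume that there is $j\in S\setminus S'$. All factors other than $x_j(\sigma)$ have modulus one and are determined by $(y_i)_{i\ne j}$. So the left side has modulus at most $\delta_j(\sigma)\le n^{-1/8}$.
\end{proof}

The second estimate compares an arbitrary rule with $\PP_0$. The comparison loses a factor of order $\ell$, which is harmless because the weights have high Fourier degree.

\begin{lemma}\label{lem:psd}
For every positive semidefinite matrix $K$ indexed by $\Sigma$,
\[
\E_{\pi_t}\sum_{\sigma,\tau}K(\sigma,\tau)g_C(\sigma)g_C(\tau)\le5\ell2^{-k}\sum_{\sigma,\tau}|K(\sigma,\tau)|\,|q|^r .
\]
\end{lemma}

\begin{proof}
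Let $\|\cdot\|$ be the seminorm defined by $K$ on functions of $\sigma$. Since $|\gamma_y|\le1$,
\[
\|g_C\|^2\le2\|\chi_k(x)\|^2+2\sum_{j=1}^k\|z_{y_j}\chi_{k-1}(x_{-j})\|^2 .
\]
The right side is defined and nonnegative for every tuple of literals. By \eqref{eq:dens}, its $\pi_t$-mean is at most $2\ell$ times its $\PP_0$-mean. Under $\PP_0$, the literal $y_j$ is independent of the others and lies on $U$ with probability at most $u$. By \eqref{eq:orth}, the $\PP_0$-mean is therefore at most
\[
2\Bigl(\frac1{N_k}+\frac{ku}{N_{k-1}}\Bigr)\sum_{\sigma,\tau}|K(\sigma,\tau)|\,|q|^r .
\]
The claim follows from \eqref{eq:chi} and $ku\le k^{-1/\ell}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}(a)]
Let $\sigma,\tau$ be typical and let $D=D(\sigma,\tau)$. Apply Lemma~\ref{lem:signs} to $F(x,x')=\chi_k(x)\chi_k(x')$. Here $\bar F=\chi_k/N_k$, and $x(\sigma)x(\tau)=\one$ exactly when $C$ misses $D$. Hence
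\[
\E_{\pi_t}\bigl[\chi_k(x(\sigma))\chi_k(x(\tau))\bigr]\le2^{-k}\bigl(\pi_t(C\text{ misses }D)+2\theta+\theta^2\bigr)+O(n^{-1/8}).
\]
For every assignment, \eqref{eq:dens} and \eqref{eq:chi} give $\E_{\pi_t}\chi_k(x)^2\le3\ell2^{-k}$ and $\E_{\pi_t}b_C^2\le5\ell ku2^{-k}$. By Cauchy--Schwarz, the terms of $\E_{\pi_t}[g_C(\sigma)g_C(\tau)]$ that involve $b_C$ total $O_\ell(\sqrt{ku})2^{-k}\le\eta2^{-k-1}$. The two linear terms in $\E_{\pi_t}[w_C(\sigma)w_C(\tau)]$ are at most $n^{-2}$ each, by typicality. Thus
\begin{equation}\label{eq:pair}
\E_{\pi_t}\bigl[w_C(\sigma)w_C(\tau)\bigr]\le1+2^{-k}\bigl(\pi_t(C\text{ misses }D)+\eta\bigr),
\end{equation}
with $3\theta$ in place of $\eta$ for a plain step. Sum this over the near pairs with weights $\hmu_t(\sigma)\hmu_t(\tau)$. Since deletions only decrease the mass of pairs, (a) follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}(b)]
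Let $\cM_s$ be the $\mu_s\otimes\mu_s$-mass of the pairs that have $|q|\ge1/2$ but are not near. For these pairs, $\pi_s(C\text{ misses }D)\le2\ell e^{-\sqrt k}\le\eta$. Hoeffding's inequality gives $\cM_0\le2e^{-n/8}$, so \eqref{eq:pair} yields
\begin{equation}\label{eq:mid}
\E\cM_s\le2e^{-n/8+2\eta n}\le e^{-\theta n}\qquad(s\le2^kn).
\end{equation}

For the remaining pairs we use a Gaussian kernel whose parameter decreases slowly. Put
\[
a_s=\theta\Bigl(\frac n2-\frac{2^{-k}s}4\Bigr)\in\Bigl[\frac{\theta n}4,\frac{\theta n}2\Bigr],\qquad\cG_s=(\mu_s\otimes\mu_s)\bigl(e^{a_sq^2}\bigr).
\]
Under $\mu_0\otimes\mu_0$, the variable $\sqrt n\,q$ is sub-Gaussian with variance proxy one. Hence $\cG_0\le(1-\theta)^{-1/2}$.

The matrix $K(\sigma,\tau)=\hmu_s(\sigma)\hmu_s(\tau)e^{a_{s+1}q^2}$ is positive semidefinite, because every power of $q$ is a Gram matrix. By typicality and Lemma~\ref{lem:psd},
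\[
\E[\cG_{s+1}\mid\cF_s]\le\sum_{\sigma,\tau}K(\sigma,\tau)\bigl(1+2n^{-2}+5\ell2^{-k}|q|^r\bigr).
\]
If $|q|<1/2$, then $5\ell2^{-k}|q|^r\le20\ell2^{-5k/4}q^2\le(a_s-a_{s+1})q^2$. For the other pairs we use $5\ell2^{-k}|q|^r\le1$. It follows that
\[
\E[\cG_{s+1}\mid\cF_s]\le(1+2n^{-2})\cG_s+e^{\theta n/2}(\cM_s+\cN_s).
\]
By \eqref{eq:mid} and the hypothesis, $\E\cG_t=O(1)$. Since $|q|^p=O(n^{-p/2})e^{\theta nq^2/4}$, this proves \eqref{eq:mom}.

Next apply Lemma~\ref{lem:psd} to the rank one matrix $K(\sigma,\tau)=\mu_t(\sigma)\psi(\sigma)\mu_t(\tau)\psi(\tau)$. With \eqref{eq:mom} and Cauchy--Schwarz we obtain
\begin{equation}\label{eq:gpsi}
\E|\mu_t(g_C\psi)|=O(n^{-r/4})=O(n^{-6}).
\end{equation}
Take for $\psi$ the sign of $\E_{\pi_t}g_C$. By Markov's inequality, the assignments with $|\E_{\pi_t}g_C|>n^{-2}$ have expected $\mu_t$-mass $O(n^{-4})$.

The inner expectation in the definition of $\delta_j$ has the form $a\cdot\sigma/n$, where the vector $a$ does not depend on $\sigma$ and $\|a\|_\infty\le2\ell$. For even $p$,
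\[
\mu_t\bigl((a\cdot\sigma)^p\bigr)=\bigl\langle a^{\otimes p},\mu_t(\sigma^{\otimes p})\bigr\rangle\le\|a\|_2^p\,\bigl\|\mu_t(\sigma^{\otimes p})\bigr\|_2\le(2\ell n)^p\sqrt{(\mu_t\otimes\mu_t)(q^p)} .
\]
Jensen's inequality and \eqref{eq:mom} give $\E\mu_t(\delta_j^p)=O(n^{-p/4})$. Taking $p=32$, we see that the assignments with $\delta_j>n^{-1/8}$ also have expected mass $O(n^{-4})$. This bounds the first term of \eqref{eq:stable}. The second term is then bounded by \eqref{eq:gpsi}, applied to $\psi$ times the indicator of the typical set.

Finally, by \eqref{eq:dens} and \eqref{eq:orth}, each of $\hmu_t(x_S)^2$ and $\hmu_t(z_{y_j}x_S)^2$ has $\pi_t$-mean at most $2\ell(\mu_t\otimes\mu_t)(|q|)$. So \eqref{eq:equi} follows from \eqref{eq:mom}.
\end{proof}

\section{Proof of Lemmas~\ref{lem:freq}--\ref{lem:entropy}}\label{sec:lem}

\begin{proof}[Proof of Lemma~\ref{lem:freq}]
Fix a set $D$, a deterministic set $U$ of size $\lfloor un\rfloor$, and a set $A$ of literals on $U$. Consider the candidates of one step.
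\begin{itemize}
\item All of them meet $D$ with probability at least $(1-e^{-kd})^\ell\ge(\min\{1,kd\}/2)^\ell$.
\item Some candidate has at least $4\ell$ variables in $D$ with probability at most $\ell(kd)^{4\ell}$.
\item All of them are clean with key in $A$ with probability at least $\bigl((1-ku)\frac{k|A|}{2n}\bigr)^\ell\ge(1-\eta)\bigl(\frac{k|A|}{2n}\bigr)^\ell$.
\end{itemize}
These events do not involve the rule, and different steps are independent. By Hoeffding's inequality, the number of occurrences of one such event in a given phase or epoch differs from its mean by more than $\theta2^kn$ with probability at most $2\exp(-2\theta^22^kn)\le e^{-10n}$. A union bound over the $O(8^n)$ choices of event and time interval proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Let $e_t(D)$ count the clauses among $C_1,\dots,C_t$ that meet $D$. For $t\le t_1$, with $\mu_0^-=\mu_0$, put
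\[
X_t(D)=\exp\bigl(2^{-k-1}e_t(D)\bigr)\sum_\sigma\mu^-_t(\sigma)\ind{\mu^-_t(\sigma^D)>0}.
\]
A term survives the next step only if $\sigma$ and $\sigma^D$ are both typical. In that case it is multiplied by at most $F(x(\sigma),x(\sigma^D))$, where
\[
F(x,x')=(1-\chi_k(x))\,\ind{x'\ne\one}\exp\bigl(2^{-k-1}\ind{x\ne x'}\bigr).
\]
By \eqref{eq:chi} we have $\bar F(\one)=1$, and for $\xi\ne\one$,
\[
\bar F(\xi)=e^{2^{-k-1}}\bigl(1-2^{-k}(1-\chi_k(\xi))\bigr)\le1 .
\]
Since $X_0(D)=1$, Lemma~\ref{lem:signs} gives $\E X_{t_1}(D)\le\exp(O(n^{7/8}))$, uniformly in $D$. The exposed assignments have mass at most $\sum_DX_{t_1}(D)e^{-n(H(|D|/n)+\theta)}$. This sum has expectation at most $(n+1)e^{-\theta n+o(n)}$, which proves the first assertion.

Now assume $\cE$, and let $D$ be the difference set of a near pair in the support of $\mu_{t_1}$. Then $d=|D|/n\le k^{-1/2}$ and
\begin{equation}\label{eq:eD}
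e(D)\le2^{k+1}n(H(d)+\theta).
\end{equation}
Comparison with (E1) gives
\[
\min\{1,kd\}^\ell\le O_\ell(\log k)\,(H(d)+\theta).
\]
This fails for $1/k\le d\le k^{-1/2}$, where the right side is $o_k(1)$. It also fails for $\kappa\log^3k\le d\le1/k$. There the right side is $O_\ell(d\log^2k)$, while the left side is $d(d/\kappa)^{\ell-1}\ge d\log^3k$. Hence $d\le\kappa\log^3k$, and in particular $(kd)^{4\ell}\le k^{-4}$. By \eqref{eq:eD} and (E2),
\[
\sum_{v\in D}\deg(v)\le4\ell\,e(D)+k(\ell k^{-4}+\theta)2^kn=O_\ell(\kappa\log^4k)\,2^kn .
\]
On the other hand, every variable outside $U$ has degree at least the average degree in $U$, which is at least $e(U)/|U|$. By (E1) and $(ku)^\ell\ge u\log^8k$, this is at least $2^{k-\ell-1}\log^7k$. Therefore $|D\setminus U|=O_\ell(\kappa/\log^3k)\,n\le\eta\kappa n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:control}]
The strategy acts as if requests had always arrived at a constant rate, and it infers that rate from $P$. We have
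\[
V(0)=\log2,\qquad-V'(\rho)=e^{V(\rho)}-1=\frac1{2e^\rho-1},\qquad0<V''(\rho)\le2e^{-\rho},\qquad V(\rho)\le e^{-\rho}.
\]

\emph{The potential.} For $0<s\le1$ and $\rho\ge0$, let
\[
\Phi(s,\rho)=\int_0^s\rho\,e^{V((1-s')\rho)}\,ds'=-\log\frac{2e^{-\rho s}-e^{-\rho}}{2-e^{-\rho}} .
\]
Since $\lambda|V'(\lambda)|\le1/2$ for $\lambda\ge0$, we have $\partial_\rho\Phi\ge s/2$. Also $0\le\partial_s\Phi\le2\rho$. So for $0<P\le1$, the equation $\Phi(s,\rho)=-\log P$ defines a smooth function $\rho(s,P)$. It decreases in $P$, tends to infinity as $P\to0$, and satisfies $|\partial_s\rho|\le4\rho/s$. Define
\[
W(s,P)=V\bigl((1-s)\rho(s,P)\bigr),\qquad\Psi(s,P)=\int_0^PW(s,p)\,dp,\qquad Q(\rho)=V(\rho)-\rho V'(\rho).
\]
Then $W\in[0,\log2]$ is nondecreasing in $P$, and $\Psi(1,P)=P\log2$. The function $Q$ decreases from $\log2$ to $0$. Substituting the formula for $\Phi$ gives
\begin{equation}\label{eq:ident}
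P\bigl(e^{W(s,P)}-1\bigr)=-V'(\rho(s,P)).
\end{equation}
Differentiate the identity $W(s,e^{-\Phi(s,\rho)})=V((1-s)\rho)$ in $s$, with $\rho$ fixed. Using \eqref{eq:ident} and $Q'=-\rho V''$, we get
\[
\partial_sW=\rho\bigl(e^W-1+Pe^W\partial_PW\bigr)=\rho\,\partial_P\bigl[P(e^W-1)\bigr]=\partial_P\bigl[Q(\rho(s,P))\bigr].
\]
Integrating over $[s,s']\times[p_0,P]$ and letting $p_0\to0$ yields
\begin{equation}\label{eq:Psi}
\Psi(s',P)-\Psi(s,P)=\int_s^{s'}Q(\rho(\zeta,P))\,d\zeta .
\end{equation}
Moreover, $|\partial_sQ(\rho(s,P))|\le4\rho^2V''(\rho)/s\le5/s$.

\emph{The strategy.} In epoch $i$ put $s=i/k$. Answer a request with the solution $\beta\in[1,2]$ of
\[
\beta=e^{W(s,P')},\qquad P'=P(1-h\beta).
\]
It exists and is unique, since $e^{W(s,P')}$ is a continuous nonincreasing function of $\beta$ with values in $[1,2]$. By monotonicity of $W$ we have $\Psi(s,P)-\Psi(s,P')\ge hP\beta\log\beta$. Hence, by \eqref{eq:ident},
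\[
hP\varphi(\beta)+\Psi(s,P')-\Psi(s,P)\le-hP(\beta-1)\le-hP'(\beta-1)=hV'(\rho(s,P')).
\]

Let $P_i$ be the state at the end of epoch $i$, with $P_0=1$, and let $\rho_i=\rho(i/k,P_i)$. Throughout the epoch $P'\ge P_i$, so $V'(\rho(s,P'))\le V'(\rho_i)$. The cost $J_i$ of the requests in epoch $i$ therefore satisfies
\[
J_i+\Psi(i/k,P_i)\le\Psi(i/k,P_{i-1})+hn_iV'(\rho_i).
\]
For $i<k$, \eqref{eq:Psi} gives
\[
\Psi\bigl((i+1)/k,P_i\bigr)\le\Psi(i/k,P_i)+\frac{Q(\rho_i)}k+\frac5{ik}.
\]
Since $\Phi(s,\rho)\le2s\rho$, we also have $W(1/k,p)\le p^{(k-1)/2}$, and so $\Psi(1/k,1)\le2/k$. Add these inequalities and use $Q(\rho_k)\ge0$. The total cost is at most
\[
\frac1k\sum_{i=1}^k\Bigl[V(\rho_i)+V'(\rho_i)(khn_i-\rho_i)\Bigr]+\frac{7+5\log k}k .
\]
By convexity of $V$, the $i$th bracket is at most $V(khn_i)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
By \eqref{eq:early}, the estimates \eqref{eq:mom}--\eqref{eq:equi} hold for all $t\le t_2$. In this proof, $O_1(a)$ and $o_1(a)$ denote random variables whose expected absolute values are $O(a)$ and $o(a)$. By \eqref{eq:stable} with $\psi=1$ and Lemma~\ref{lem:sep}, the total mass is $1+O_1(n^{-3})$ at all times before the cut at $t_2$. This proves the first assertion.

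\emph{Step 1: the control variables track the measure.} For $t_1\le t\le t_2$, let
\[
R_t=\sum_y\bigl|\mu_t(z_{y,t})-P_{y,t}/2\bigr|,
\]
where $y$ runs over the literals on $U$, and where we use $\mu^-_{t_2}$ at time $t_2$. Since $\sum_v\mu_t(\sigma_v)^2=n(\mu_t\otimes\mu_t)(q)$, Cauchy--Schwarz and \eqref{eq:mom} give $\E R_{t_1}=O(n^{3/4})$. By \eqref{eq:boost},
\[
\mu^-_{t+1}(z_{y,t+1})=\hmu_t(w_Cz_{y,t})-\sum_j\ind{C\text{ is clean with key }y_j=y}\,\beta_{y,t}\,\hmu_t\bigl(z_{y,t}\ind{x_{-j}=\one}\bigr).
\]
The first term is $\mu_t(z_{y,t})+O_1(n^{-4})$. The sum is nonzero for at most one literal, the key of $C$. Expand $\ind{x_{-j}=\one}=h\sum_{S\not\ni j}x_S$ and apply \eqref{eq:equi}. Up to a total error $O_1(n^{-1/4})$, the value of $\mu_t(z_{y,t})$ at the key is multiplied by $1-h\beta_{y,t}$, and all other values are unchanged. This is exactly how $P_{y,t}$ changes. Hence $\E R_{t+1}\le\E R_t+O(n^{-1/4})$, and
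\begin{equation}\label{eq:R}
\E R_t=O(n^{3/4})\qquad(t_1\le t\le t_2).
\end{equation}

\emph{Step 2: the entropy.} We have $\mu_t(\sigma)\le3^t$. The assignments with $\mu_t(\sigma)<e^{-n}$ contribute at most $n2^ne^{-n}$ to $\mu_t(|\log\mu_t|)$. So, with an exponentially small error, we may replace $\log\mu_t$ by $\max\{\log\mu_t,-n\}$, which is bounded by $O(n)$. Then \eqref{eq:stable} gives
\begin{align*}
\mu^-_{t+1}(\log\mu^-_{t+1})&=\hmu_t(w_C\log\mu_t)+\hmu_t(w_C\log w_C)\\
&=\mu_t(\log\mu_t)+\hmu_t(\varphi(w_C))+O_1(n^{-3}).
\end{align*}
By the same truncation, the cut at time $t_1$ changes this quantity by $o_1(1)$.

If the step is plain or $C$ is not clean, then $\varphi(w_C)\le\chi_k(x)^2$. If $C$ is a clean clause of Phase II with key $y=y_j$, then \eqref{eq:boost} and $\varphi(w_C)\le g_C^2$ give
\[
\varphi(w_C)\le\ind{x=\one}+2\chi_k(x)^2\ind{x\ne\one}+2\chi_{k-1}(x_{-j})^2\ind{x_{-j}\ne\one}+\varphi(\beta_{y,t})z_{y,t}\ind{x_{-j}=\one}.
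\]
By \eqref{eq:chi}, both $\chi_k^2$ and the sum of the first three terms have uniform mean at most $(1+6\theta)2^{-k}$. By \eqref{eq:equi}, their $\hmu_t$-integrals differ from their means by $O_1(n^{-1/4})$. The last term has integral $h\varphi(\beta_{y,t})\mu_t(z_{y,t})+O_1(n^{-1/4})$. By \eqref{eq:dens}, any given literal occurs in $C$ with conditional probability $O(1/n)$. Hence \eqref{eq:R} lets us replace $\mu_t(z_{y,t})$ by $P_{y,t}/2$, with a further error $O_1(n^{-1/4})$.

Sum over $t<t_2$, and use \eqref{eq:R} once more for $\sum_y\mu^-_{t_2}(z_{y,t_2})$. Writing $\operatorname{cost}(y)$ for the total cost in the control problem of $y$, we obtain
\begin{equation}\label{eq:ent}
\mu^-_{t_2}(\Xi)\le-n\log2+(1+6\theta)2^{-k}t_2+\frac12\sum_y\operatorname{cost}(y)+o_1(n).
\end{equation}

\emph{Step 3: the total cost.} Assume $\cE$ and fix an epoch. For each literal on $U$, multiply its number of requests in this epoch by $kh$, and list the results as $\rho_1\le\rho_2\le\cdots$. Put $n'=2\kappa n$ and $T'=(1-\eta)T$. Since $(k\kappa)^\ell=\kappa\ge k^{-2}$, (E3) gives, for every $s$,
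\[
\sum_{i\le s}\rho_i\ge n'T'(s/n')^\ell-2k^3\theta n'\ge\sum_{i\le s}\rho_i^*-2k^3\theta n',\qquad\text{where }\rho^*_i=T'\ell\Bigl(\frac{i-1}{n'}\Bigr)^{\ell-1}.
\]
By convexity, $V(\rho_i)\le V(\rho_i^*)+|V'(\rho_i)|(\rho^*_i-\rho_i)$. The numbers $|V'(\rho_i)|$ are nonincreasing and lie in $[0,1]$. Summation by parts therefore yields
\begin{align*}
\sum_iV(\rho_i)&\le\sum_iV(\rho_i^*)+2k^3\theta n'\\
&\le\log2+n'\int_0^\infty V(T'\ell a^{\ell-1})\,da+2k^3\theta n'=(c_\ell+o_k(1))n',
\end{align*}
because $T'\to\log2$ as $k\to\infty$. There are at most $2un$ literals on $U$, so Lemma~\ref{lem:control} gives
\[
\frac12\sum_y\operatorname{cost}(y)\le(c_\ell+o_k(1))\kappa n+\frac{12\log k}k\,un=(c_\ell+o_k(1))\kappa n .
\]
Since $\theta=o_k(\kappa)$, the lemma follows from \eqref{eq:ent} and Markov's inequality.
\end{proof}

\section{Proofs of main results}\label{sec:main}

\subsection{The MAX-MIN rule}

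\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume $\eps<c_\ell$. Let $b=\log2-(c_\ell-\eps/2)\kappa$. By monotonicity and concentration of the Poisson distribution, it suffices to prove unsatisfiability after a Poisson number of steps with mean $b2^kn$. The selected clauses are independent and identically distributed. Their signs are uniform and independent of their variables.

In this proof let $U=\{1,\dots,\lfloor un\rfloor\}$. Let $p_0$ be the probability that a selected clause misses $U$. For $v\in U$, let $p_v$ be the probability that $v$ is its only variable in $U$. If the selected clause has two variables in $U$, then every other candidate meets $U$. Hence
\begin{equation}\label{eq:two}
1-p_0-\sum_{v\in U}p_v\le\ell(ku)^{\ell+1}=o_k(\kappa).
\end{equation}
If $v$ is the smallest variable of the selected clause, then every other candidate contains a variable of index at most $v$. Hence
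\begin{equation}\label{eq:pv}
\lambda_v:=bnp_v\le b\,\ell k\Bigl(\frac{kv}n\Bigr)^{\ell-1}\le\ell\Bigl(\frac v{\kappa n}\Bigr)^{\ell-1}\log2 .
\end{equation}

Fix an assignment $\omega$ of the variables outside $U$. The number of clauses that miss $U$ and are violated by $\omega$ is Poisson with mean $bnp_0$. For each literal on $v\in U$, the number of clean clauses that $\omega$ reduces to this literal is Poisson with mean $\lambda_v$. All these numbers are independent. If $\omega$ extends to a solution, then the first number is zero and no $v$ receives both of its literals. For a given $v$, the latter condition has probability
\[
2e^{-\lambda_v}-e^{-2\lambda_v}=2e^{-\lambda_v-V(\lambda_v)}.
\]
So the expected number of extendable $\omega$ is at most
\[
2^n\exp\Bigl(-bn\Bigl(p_0+\sum_vp_v\Bigr)-\sum_vV(\lambda_v)\Bigr).
\]
The function $V$ is decreasing and $u/\kappa\to\infty$, so \eqref{eq:pv} gives $\sum_vV(\lambda_v)\ge(c_\ell-o_k(1))\kappa n$. By \eqref{eq:two}, the expectation is at most $\exp(-(\eps/2-o_k(1))\kappa n)=o(1)$.
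\end{proof}

\subsection{Arbitrary online rules}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to take $m=\lfloor2^k(\log2-(c_\ell+\eps)\kappa)n\rfloor$, which exceeds $t_2$. Use the scheme of Section~\ref{sec:frame}, and define $B\in(0,1/2)$ by
\[
Bn=n\log2-2^{-k}t_2-(c_\ell+\eps/2)\kappa n .
\]
The cut at time $t_2$ is as follows. If $\cE$ fails, delete everything. Otherwise keep exactly the assignments with $\Xi(\sigma)\le-Bn$.

\emph{The cut leaves positive mass.} We have $\Xi+n\ge0$ except where $\mu^-_{t_2}(\sigma)<e^{-n}$, and those assignments contribute $o(1)$ to the mass and to $\mu^-_{t_2}(|\Xi+n|)$. By Lemma~\ref{lem:entropy} and Markov's inequality, w.h.p.
\[
\mu^-_{t_2}\{\Xi>-Bn\}\le\frac{1-B-\eps\kappa/4}{1-B}+o(1)\le1-\frac{\eps\kappa}4+o(1).
\]
Since $\cE$ holds w.h.p., we conclude that w.h.p.
\begin{equation}\label{eq:mass}
\mu_{t_2}(\Sigma)\ge\eps\kappa/5 .
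\end{equation}

\emph{The cut leaves few near pairs.} Fix an assignment $\omega$ of the variables outside $U$. Whether a literal on $U$ is forced at time $t_2$ depends only on $\omega$. Let $f$ be the number of variables of $U$ neither of whose literals is forced. A solution extending $\omega$ must make every forced literal true. So there are at most $2^f$ such solutions, and each has $\sum_yz_{y,t_2}=f$. By the definition of the cut, each has $\mu_{t_2}$-mass at most $2^{-f}e^{-Bn}$. The extensions of $\omega$ thus have total mass at most $e^{-Bn}$.

By Lemma~\ref{lem:sep}, the assignments in the support that are near a given $\sigma$ in the support have at most $e^{nH(\eta\kappa)}$ different restrictions to the complement of $U$. Also $H(\eta\kappa)=o_k(\kappa)$ and $\E\mu_{t_2}(\Sigma)=O(1)$. Therefore
\[
\E\cN_{t_2}\le\exp(-Bn+\eps\kappa n/4).
\]

\emph{Phase III.} All remaining steps are plain, and $2^{-k}(m-t_2)\le Bn-\eps\kappa n/2$. By Proposition~\ref{prop}(a), for $t_2\le t\le m$,
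\[
\E\cN_t\le\exp\bigl(-\eps\kappa n/4+3\theta n\bigr)\le e^{-\theta n}.
\]
Together with \eqref{eq:early}, this shows that Proposition~\ref{prop}(b) applies up to time $m$. Summing \eqref{eq:stable} with $\psi=1$ gives $\E|\mu_m(\Sigma)-\mu_{t_2}(\Sigma)|=O(n^{-3})$. By \eqref{eq:mass}, we have $\mu_m(\Sigma)>0$ w.h.p. Every assignment in the support of $\mu_m$ satisfies $\vF_m$.
\end{proof}

\section{Discussions and open problems}\label{sec:open}

For a fixed number of choices and large $k$, a rule that ignores both the signs and the past lowers the threshold as much as any online rule, to first order in the gain. The proof uses two facts about a rule. The conditional law of the next clause has bounded density, by \eqref{eq:dens}. And a rule cannot avoid a property shared by all its candidates, which gives Lemma~\ref{lem:freq}. We end with four questions.

\subsection*{(i)} Can an offline player, who sees all candidates in advance, improve on the constant $c_\ell$? Lemma~\ref{lem:freq} remains true offline, but \eqref{eq:dens} does not.

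\subsection*{(ii)} Our theorems say nothing about small $k$. How early can two choices make a random $3$-SAT formula unsatisfiable? We expect that balancing the signs helps in that case.

\subsection*{(iii)} At which order in $k$ does an adaptive or sign-dependent rule first beat MAX-MIN? In particular, is the difference between the two densities bounded by a polynomial in $k$?

\subsection*{(iv)} Weights of high Fourier degree also exist for NAE-SAT and XOR-SAT, two of the models proposed in \cite{Chat}. Is MAX-MIN asymptotically optimal for them as well?

\end{document}
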